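# Deterministic parallel splitting of m convex or monotone blocks takes Θ(log log m) rounds at fixed relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Parallel splitting versions of the augmented Lagrangian method (ALM) use a regularization factor that grows, or a step size that shrinks, with the number $m$ of blocks. We determine how much of this deterioration is unavoidable. A round consists of one exactly solved proximal subproblem per block, and other computation is not counted. The accuracy $\varepsilon\le 1/32$ is relative to known bounds on the multiplier and on the sum of the block norms of a solution. With $L=\log_2\log_2(4m)$, we give a method whose last iterate has relative KKT residual at most $\varepsilon$ after $O(\varepsilon^{-1}L\min\{L,\log(1/\varepsilon)\}^2)$ rounds. It applies to arbitrary maximal monotone blocks and uses no function values. Conversely, in sufficiently high dimension every deterministic method needs $\Omega(\varepsilon^{-1}+\varepsilon^{-2/3}L)$ rounds, already for convex feasibility problems. Thus the optimal dependence on $m$ at fixed accuracy is $\Theta(\log\log m)$. Methods with prescribed coefficients need $\Omega(\sqrt m/\varepsilon)$ rounds.

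**Keywords** Convex programming · Augmented Lagrangian method · Jacobian decomposition · Monotone operators · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 47H05

## 1 Introduction

We consider the separable convex program

$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

where $m\ge2$, each $\theta_i:\Re^{n_i}\to\Re$ is convex, each $\mathcal X_i$ is nonempty, closed and convex, and each $A_i\in\Re^{l\times n_i}$ has full column rank. The ALM minimizes over all blocks j/ointly. Its splitting versions only require the subproblems

$$\min\Big\{\theta_i(x_i)+\frac{\beta_i}2\|A_ix_i-q_i\|^2\ \Big|\ x_i\in\mathcal X_i\Big\},\qquad \beta_i>0.\tag{1.2}$$

Neither the Gauss–Seidel nor the Jacobian decomposition of the ALM converges in general [5,8]. Convergence is restored by a step size of order $1/m$ [8], or by a regularization factor of order $m$ [6,10]. Xu and He [18] lowered the threshold for this factor to $(m-4)/4$ by means of a constant correction step. The rank-two relaxation in [9] moves the dependence on $m$ into the correction matrix. These works raise a common question: can some choice of regularization and correction make parallel splitting insensitive to $m$, and if not, what is the least possible loss?

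To make this precise, put $\varphi_i(A_ix_i)=\theta_i(x_i)$ for $x_i\in\mathcal X_i$, put $\varphi_i=+\infty$ elsewhere, and let $T_i=\partial\varphi_i$. In the variables $u_i=A_ix_i$, the KKT system of (1.1) is

$$\lambda^*\in T_i(u_i^*)\quad(i=1,\dots,m),\qquad\sum_iu_i^*=b.\tag{1.3}$$

We allow arbitrary maximal monotone operators $T_i$ on $\Re^l$. After translating the starting point to the origin, we assume that some solution satisfies

$$\sum_i\|u_i^*\|\le R,\qquad\|\lambda^*\|\le D,\tag{1.4}$$

with $R,D>0$ known. An *$\varepsilon$-solution* consists of points $g_i\in T_i(u_i)$ and a multiplier $\lambda$ such that

$$\Big\|\sum_iu_i-b\Big\|\le\varepsilon R,\qquad\max_i\|g_i-\lambda\|\le\varepsilon D.$$

In one *round*, a method chooses $(q_i,\beta_i)$ for every block and receives the unique $u_i$ with $g_i:=\beta_i(q_i-u_i)\in T_i(u_i)$. For (1.1), this amounts to solving (1.2). Let $\mathcal N(m,\varepsilon)$ be the least number of rounds in which a deterministic method finds an $\varepsilon$-solution of every such problem, in every dimension $l$.

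The purpose of this paper is to prove that, for $0<\varepsilon\le1/32$ and $L=\log_2\log_2(4m)$,

$$c\,\big(\varepsilon^{-1}+\varepsilon^{-2/3}L\big)\ \le\ \mathcal N(m,\varepsilon)\ \le\ C\,\varepsilon^{-1}L\,\min\{L,\log(1/\varepsilon)\}^2,\tag{1.5}$$

where $c,C>0$ are absolute constants. So no deterministic method has a convergence rate that is uniform in $m$, but the loss is only doubly logarithmic. In contrast, methods with prescribed coefficients, including that of [18] with any choice of its parameters, need $\Omega(\sqrt m/\varepsilon)$ rounds.

The loss comes from not knowing how $R$ is distributed among the blocks. If the norms $\|u_i^*\|$ are known, block-dependent parameters give a rate free of $m$; see, e.g., [19]. Uniform parameters replace $\sum_i\|u_i^*\|$ by $\sqrt m(\sum_i\|u_i^*\|^2)^{1/2}$. This is harmless for blocks of equal size, and otherwise costs a factor of up to $\sqrt m$. The block-$\ell_1$ geometry of mirror-prox [14] reduces the factor to $\sqrt{\log m}$ for an averaged gap, with subproblems other than (1.2). The online scaling in [20] assumes a smooth term. We know of no earlier lower bound that grows with $m$ under (1.4).

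Several ingredients have precedents. The anchoring and its potential function come from Halpern-type methods [7,12]. An implicit choice of weights appears in the minimax scheme of [15, Sect. 2.3] and in [13]. Lemma 1 is an iterative refinement argument in the spirit of [2,11], and bisection over step sizes gives a double logarithm in [3]. Our lower bounds use chains as in [1,17], and the exponent $2/3$ arises as in [4].

Sect. 2 contains notation and an auxiliary lemma. Sect. 3 presents the algorithm, and Sect. 4 proves the upper bound. The lower bounds are proved in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

In Sects. 3 and 4 we rescale $u$ and $g$ so that $R=D=1$. Hence $\|b\|\le1$. We write

$$\gamma=\frac1{1+\ln m},\qquad\Delta=\Big\{w\in\Re^m\ \Big|\ w_i>0,\ \sum_iw_i=1\Big\},\qquad\Psi(p)=\gamma\ln\sum_ie^{\|p_i\|^2/(2\gamma)}.$$

Then $\Psi(0)\le1$, $\Psi(p)\ge\frac12\max_i\|p_i\|^2$ and $\log(1/\gamma)=O(L)$. All constants in $O(\cdot)$ are absolute.

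### 2.2 Minimizing a sum of scalar convex functions

Fix $\eta>0$, and call the intervals $[j\eta,(j+1)\eta]$, $j\in\mathbb Z$, *cells*.

**Lemma 1** *Let $\Phi(v)=\Phi_0(v)+\sum_iF_i(s_i(v))$ on a compact convex set $Z$. Suppose that $\Phi_0$ is known, continuous and convex, the $s_i$ are known and affine, and each $F_i:\Re\to\Re$ is convex and is affine on every cell. If each $s_i(Z)$ meets at most $M\ge2$ cells, then from any $v\in Z$ one can compute $v^+\in Z$ with*

$$\Phi(v^+)-\min_Z\Phi\le\tfrac12\big(\Phi(v)-\min_Z\Phi\big).$$

*This uses $O(\log M)$ slopes of each $F_i$, all within $2M$ cells of $s_i(v)$.*

*Proof* Write $s_i=s_i(v)$, and number the cells so that cell $0$ contains $s_i$. Obtain the slopes in cells $0,\pm1,\pm2,\pm4,\dots$, until index $M$ is reached or passed. Define a convex function $U_i$ by $U_i(0)=0$ and the following rule. If $s_i+d$ is in cell $j$, then $U_i'(d)$ is the slope in the first sampled cell at or beyond $j$, moving away from $0$.

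For $|j|\le2$ this is cell $j$ itself. For $|j|\ge3$ its index has modulus at most $2|j|-2$, whereas $s_i+2d$ lies in a cell whose index has modulus at least $2|j|-1$. Integration gives

$$F_i(s_i+d)-F_i(s_i)\le U_i(d)\le\tfrac12\big(F_i(s_i+2d)-F_i(s_i)\big).$$

Let $v^+$ minimize $\Phi_0(v')+\sum_iU_i(s_i(v')-s_i)$ over $v'\in Z$. Comparison with the midpoint of $v$ and a minimizer of $\Phi$ proves the claim. $\square$

## 3 Algorithm

The iterates are $(u^k,g^k,\lambda^k)$, $k=0,\dots,K$, starting from zero. Put

$$r^k=\sum_iu_i^k-b,\qquad p_i^k=k(\lambda^k-g_i^k).$$

Within iteration $k$ we abbreviate $p_i=p_i^{k-1}$ and $z=-(k-1)r^{k-1}/8$.

### 3.1 A predictor with block-dependent regularization

For a weight $t>0$, let $(u_i(t),g_i(t))$ be the answer of block $i$ to

$$\beta_i=\frac1{2t},\qquad q_i=\frac{k-1}k\Big[u_i^{k-1}+t\big(\lambda^{k-1}+g_i^{k-1}-\tfrac14r^{k-1}\big)\Big].$$

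The uniform weight $t=1/m$ corresponds to the customary regularization of order $m$. With $\xi_i(t)=z-kg_i(t)+(k-1)g_i^{k-1}$, the equation $u_i(t)+2tg_i(t)=q_i$ becomes

$$ku_i(t)-(k-1)u_i^{k-1}=t\big(p_i+2\xi_i(t)\big).\tag{3.1}$$

The weights will be chosen from the scalars

$$h_i(t)=\tfrac12\|p_i\|^2+p_i^T\xi_i(t)+\|\xi_i(t)\|^2=\tfrac14\|p_i\|^2+\tfrac14\|p_i+2\xi_i(t)\|^2.$$

**Lemma 2** *If $0<t<t'$, then $h_i(t')\le h_i(t)\le(t'/t)^2h_i(t')$.*

*Proof* Let $y=p_i+2\xi_i(t)$ and $y'=p_i+2\xi_i(t')$. Monotonicity of $T_i$ and (3.1) give $(ty-t'y')^T(y-y')\le0$. By the Cauchy–Schwarz inequality,

$$(t\|y\|-t'\|y'\|)(\|y\|-\|y'\|)\le0.$$

Hence $\|y'\|\le\|y\|\le(t'/t)\|y'\|$. $\square$

### 3.2 Admissible weights and the correction step

Define $w^\circ\in\Delta$ by $\frac12\|p_i\|^2-\gamma\ln w_i^\circ=\Psi(p)$. For $w\in\Delta$, set

$$\zeta(w)=\tfrac12\Big(b-\sum_iw_ip_i\Big),\qquad c_i(w)=h_i(w_i)-\gamma\ln w_i+p_i^T\zeta(w),$$

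$$G(w)=\gamma\ln\sum_iw_ie^{c_i(w)/\gamma}-\sum_iw_ic_i(w),$$

$$S(w)=\tfrac12\|\zeta(w)\|^2+\tfrac12\sum_iw_i\|\xi_i(w_i)\|^2+\gamma\sum_iw_i\ln\frac{w_i}{w_i^\circ}.$$

The three terms of $S$ are nonnegative, and $G\le\max_ic_i-\min_ic_i$. We call $w$ *admissible* if $G(w)\le S(w)+1/K$. It therefore suffices to make the numbers $c_i(w)$ nearly equal. Iteration $k$ reads

$$\begin{cases}\text{(Weights)}&\text{find an admissible }w\in\Delta,\\ \text{(Parallel)}&(u_i^k,g_i^k)=(u_i(w_i),g_i(w_i)),\quad i=1,\dots,m,\\ \text{(Update)}&\lambda^k=\frac{k-1}k\big(\lambda^{k-1}-\frac18r^{k-1}\big)+\frac1k\zeta(w).\end{cases}\tag{3.2}$$

## 4 Convergence

We first show that the number of iterations does not depend on $m$. We then bound the number of rounds needed to find admissible weights.

### 4.1 A last-iterate rate independent of m

Define

$$\Gamma_k=\sum_i(u_i^k)^Tg_i^k-b^T\lambda^k,\qquad V_k=\Psi(p^k)+\tfrac1{16}\|kr^k\|^2+k\Gamma_k.$$

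**Lemma 3** *Suppose that iteration $k$ uses an arbitrary $w\in\Delta$, and put $\hat\Psi_k=\sum_iw_ic_i(w)+G(w)+\|\zeta(w)\|^2$. Then $\Psi(p^k)\le\hat\Psi_k$ and*

$$\hat\Psi_k+\tfrac1{16}\|kr^k\|^2+k\Gamma_k\le V_{k-1}+G(w)-S(w).\tag{4.1}$$

*Proof* We omit the arguments $w$ and $w_i$. By (3.2), $p_i^k=p_i+\xi_i+\zeta$, so

$$\tfrac12\|p_i^k\|^2\le h_i+p_i^T\zeta+\|\zeta\|^2.$$

This gives the first claim. Next, let

$$\hat u_i=ku_i^k-(k-1)u_i^{k-1},\qquad\hat r=\sum_i\hat u_i-b,\qquad Q=\|\zeta\|^2+\sum_iw_i\|\xi_i\|^2.$$

From (3.1) and $\sum_iw_ip_i=b-2\zeta$ we obtain

$$\hat\Psi_k=\Psi(p)-\gamma\sum_iw_i\ln\frac{w_i}{w_i^\circ}+\sum_i\hat u_i^T\xi_i+b^T\zeta-Q+G.\tag{4.2}$$

Moreover, $\hat r=2(\sum_iw_i\xi_i-\zeta)$, so $\|\hat r\|^2\le8Q$. Since $kr^k=(k-1)r^{k-1}+\hat r$,

$$\tfrac1{16}\|kr^k\|^2\le\tfrac1{16}\|(k-1)r^{k-1}\|^2-z^T\hat r+\tfrac12Q.\tag{4.3}$$

Finally, we have the identity

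$$\hat u_i^T(z-\xi_i)=k(u_i^k)^Tg_i^k-(k-1)(u_i^{k-1})^Tg_i^{k-1}+k(k-1)(u_i^k-u_i^{k-1})^T(g_i^k-g_i^{k-1}).$$

The last term vanishes for $k=1$, and is nonnegative by monotonicity for $k\ge2$. As $k\lambda^k-(k-1)\lambda^{k-1}=z+\zeta$, it follows that

$$k\Gamma_k\le(k-1)\Gamma_{k-1}+z^T\hat r-\sum_i\hat u_i^T\xi_i-b^T\zeta.\tag{4.4}$$

Adding (4.2)–(4.4) proves (4.1). $\square$

**Theorem 1** *Let the $T_i$ be maximal monotone, and let (1.4) hold with $R=D=1$. For $1\le k\le K$, the scheme (3.2) satisfies*

$$\max_i\|g_i^k-\lambda^k\|\le\frac5k,\qquad\|r^k\|\le\frac{20}k,\qquad\hat\Psi_k\le13.$$

*For (1.1), with $A_ix_i^k=u_i^k$, we also have $|\theta(x^k)-\theta(x^*)|\le20/k$.*

*Proof* Since $V_0\le1$, admissibility shows that the left side of (4.1) is at most $2$. Put $P=\sqrt{2\hat\Psi_k}\ge\max_i\|p_i^k\|$. By monotonicity,

$$0\le k\sum_i(g_i^k-\lambda^*)^T(u_i^k-u_i^*)=k\Gamma_k-k(\lambda^*)^Tr^k+\sum_i(p_i^k)^Tu_i^*\le k\Gamma_k+\|kr^k\|+P.$$

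Consequently,

$$\tfrac12(P-1)^2+\tfrac1{16}(\|kr^k\|-8)^2\le\tfrac{13}2,$$

which gives the three bounds. For (1.1), the subgradient inequality yields

$$k(\lambda^*)^Tr^k\le k\big(\theta(x^k)-\theta(x^*)\big)\le k\Gamma_k+P\le2-\tfrac12P^2+P\le\tfrac52.\qquad\square$$

### 4.2 Computing the weights

Fix an iteration. By Theorem 1, $\|p_i\|\le5$, and hence $\|\zeta(w)\|\le3$ on $\Delta$.

Call $a:(0,\infty)\to\Re$ *regular* if $a(t)+\gamma\ln t$ is nonincreasing and $120$-Lipschitz in $\ln t$. A regular function satisfies

$$\gamma|\ln(t/t')|\le|a(t)-a(t')|\le121|\ln(t/t')|.\tag{4.5}$$

For regular $a_1,\dots,a_m$, put

$$\bar c_i(w)=a_i(w_i)+p_i^T\zeta(w),\qquad\operatorname{osc}(w)=\max_i\bar c_i(w)-\min_i\bar c_i(w).$$

The next lemma equalizes the $\bar c_i$. It samples levels of $a_i$ at geometrically increasing distances, and locates each level by bisection on $\ln t$. This is the source of the double logarithm.

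**Lemma 4** *Suppose that one round evaluates each regular function $a_i$ at one point. Let $w^0\in\Delta$ satisfy $\operatorname{osc}(w^0)\le\delta\le120$, and let $0<\eta\le\frac12\min\{1,\delta\}$. Put $\omega=\min\{1,\delta/\gamma\}$ and $M=\omega/\eta$. Then $O(\log^2M\,\log(M/\gamma))$ rounds yield $w\in\Delta$ and $\mu\in\Re$ with $\bar c_i(w)=\mu+O(\eta)$ for all $i$.*

*Proof* Note that $\delta=O(\omega)$ and $M\ge2$.

*Step 1: discretization.* Define $\hat a_i(t)$ by rounding $t$ down to $e^{\eta\mathbb Z}$, evaluating $a_i$, and rounding the value down to $\eta\mathbb Z$. Then $\hat a_i$ is nonincreasing and $\hat a_i=a_i+O(\eta)$. Put

$$H_i(t)=\int_1^t\hat a_i,\qquad F_i(s)=\max_{t>0}\{H_i(t)-st\}.$$

The convex function $F_i$ is affine on each cell. Its slope there is minus the grid point at which $\hat a_i$ jumps across that cell.

For $v=(\mu,\zeta)$, let $s_i(v)=\mu-p_i^T\zeta$ and

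$$\Phi(v)=\mu+\|\zeta\|^2-b^T\zeta+\sum_iF_i(s_i(v)),\qquad\Pi(w)=\sum_iH_i(w_i)-\|\zeta(w)\|^2.$$

For $w\in\Delta$, direct expansion gives

$$\Phi(v)-\Pi(w)=\|\zeta-\zeta(w)\|^2+\sum_i\big[F_i(s_i(v))+s_i(v)w_i-H_i(w_i)\big],\tag{4.6}$$

and every term on the right is nonnegative.

Since $\hat a_i(t)\to\infty$ as $t\downarrow0$, the concave function $\Pi$ has a maximizer $\hat w$ in $\Delta$. Its optimality conditions provide $\hat v=(\hat\mu,\zeta(\hat w))$ such that $s_i(\hat v)$ is a supergradient of $H_i$ at $\hat w_i$. Thus $\Phi(\hat v)=\Pi(\hat w)=\min\Phi$ and $\bar c_i(\hat w)=\hat\mu+O(\eta)$.

*Step 2: the starting point.* Let $v^0=(\mu^0,\zeta(w^0))$, where $\mu^0=\max_i\{\hat a_i(w_i^0)+p_i^T\zeta(w^0)\}$. With $d=\|\hat w-w^0\|_1\le2$, regularity and Pinsker's inequality give

$$\gamma d^2+2\|\zeta(\hat w)-\zeta(w^0)\|^2\le\sum_i(\hat w_i-w_i^0)\big(\bar c_i(w^0)-\bar c_i(\hat w)\big)=O(\delta d).$$

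Hence $d=O(\omega)$ and $\|\zeta(\hat w)-\zeta(w^0)\|=O(\omega)$. Some index has $\hat w_i\ge w_i^0$ and some has $\hat w_i\le w_i^0$. Monotonicity of $a_i$ at these indices gives $\hat\mu-\mu^0=O(\omega)$. So $\hat v$ lies in a known ball $Z$ of radius $O(\omega)$ about $v^0$.

We have $0\le s_i(v^0)-\hat a_i(w_i^0)=O(\delta)$. By (4.5), the maximum defining $F_i(s_i(v^0))$ is attained in $[w_i^0e^{-O(\delta/\gamma)},w_i^0]$. The $i$th bracket in (4.6) at $(v^0,w^0)$ is therefore $O(\delta\omega w_i^0)$. It follows that $\Phi(v^0)-\min\Phi=O(\omega^2)$.

*Step 3: refinement.* After $O(\log M)$ applications of Lemma 1 on $Z$, we have $v=(\mu,\zeta)$ with $\Phi(v)-\min\Phi\le\eta^2$. Each required slope belongs to a level within $O(\omega)$ of $a_i(w_i^0)$. By (4.5), there are $O(M/\gamma)$ candidate grid points, so bisection finds the slope in $O(\log(M/\gamma))$ rounds. All blocks do this simultaneously.

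*Step 4: recovery.* Let $B_i$ be the interval of those $t>0$ at which $H_i$ has a supergradient within $\eta$ of $s_i(v)$. Two more slopes determine it. The $i$th bracket in (4.6) is at least $\eta\operatorname{dist}(w_i,B_i)$. Taking $w=\hat w$ gives

$$\sum_i\operatorname{dist}(\hat w_i,B_i)\le\eta,\qquad\|\zeta(\hat w)-\zeta\|\le\eta.$$

Hence the explicit convex system

$$t_i\in B_i,\qquad\Big|\sum_it_i-1\Big|\le\eta,\qquad\Big\|\tfrac12\Big(b-\sum_it_ip_i\Big)-\zeta\Big\|\le4\eta$$

has a solution, which can be found without further rounds. Put $w=t/\sum_it_i$. Then $a_i(w_i)=s_i(v)+O(\eta)$ and $\zeta(w)=\zeta+O(\eta)$, as required. $\square$

**Theorem 2** *Let the $T_i$ be maximal monotone, let (1.4) hold, and let $0<\varepsilon\le1/32$. With $K=\lceil20/\varepsilon\rceil$, the scheme (3.2) returns an $\varepsilon$-solution. It can be implemented in $O(\varepsilon^{-1}L\min\{L,\log(1/\varepsilon)\}^2)$ rounds.*

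*Proof* By Theorem 1, it suffices to bound the cost of finding admissible weights. We use

$$a_i(t)=\min\{h_i(t),60\}-\gamma\ln t,$$

which is regular by Lemma 2. We first show that the truncation is inactive near a solution:

$$\operatorname{osc}(w)\le1\quad\Longrightarrow\quad h_i(w_i)<60\ \text{ and }\ \bar c_i(w)=c_i(w)\ \text{ for all }i.\tag{4.7}$$

The concave function $\sum_i\int_1^{w_i}(h_i(t)-\gamma\ln t)\,dt-\|\zeta(w)\|^2$ has a maximizer $w^*\in\Delta$, because the integrands tend to $+\infty$ at zero. There all $c_i(w^*)$ are equal, so $w^*$ is admissible. The bound on $\hat\Psi_k$ in Theorem 1 gives $c_i(w^*)\le13$. Choose $j$ with $w_j\ge w_j^*$. Since $|p_i^T\zeta|\le15$, we get $\bar c_j(w)\le43$. Thus $\min\{h_i(w_i),60\}\le\bar c_i(w)+15\le59$ for all $i$, proving (4.7).

*Case 1: $\log_2K\le L$.* Apply Lemma 4 with uniform $w^0$, $\delta=90$, and $\eta$ a small constant multiple of $1/K$. By (4.7), the result has $G(w)\le\operatorname{osc}(w)\le1/K$. The cost is $O(L\log^2K)$ rounds.

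*Case 2: $\log_2K>L$.* We find $w$ with $G(w)\le S(w)$ in $O(L^3)$ rounds. Put $\mu^\circ=\Psi(p)$ and $\kappa=c_0\gamma^2$, where $c_0$ is a small absolute constant. The constants in the error estimates below do not depend on $c_0$.

Let $\delta_i=|a_i(w_i^\circ)-\mu^\circ|\le60$. By (4.5), the root of $a_i=\mu^\circ$ has logarithmic distance between $\delta_i/121$ and $\delta_i/\gamma$ from $w_i^\circ$. So $O(L)$ bisection steps yield $t_i$ such that

$$\rho_i:=a_i(t_i)-\mu^\circ\quad\text{satisfies}\quad|\rho_i|\le\kappa\min\{1,|\ln(t_i/w_i^\circ)|\}.$$

Set

$$w^0=t\Big/\sum_jt_j,\qquad\sigma=\min\Big\{1,\ \Big|\ln\sum_jt_j\Big|+\|\zeta(w^0)\|\Big\}.$$

For the regular functions $a_i-\rho_i$, the oscillation at $w^0$ is at most $120\sigma$. Apply Lemma 4 to them with $\delta=120\sigma$ and $\eta=\kappa\sigma$. Here $M=O(\gamma^{-3})$, so the cost is $O(L^3)$. If $\sigma=0$, simply take $w=w^0$ and $\mu=\mu^\circ$. For small $c_0$, (4.7) applies to the result, and

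$$\nu_i:=c_i(w)-\mu=\rho_i+O(\kappa\sigma)=O(\kappa).$$

It remains to check admissibility. Write $y_i=\ln(w_i/w_i^\circ)$, and omit the argument $w$. By definition,

$$\mu+\nu_i=\mu^\circ-\gamma y_i+p_i^T(\xi_i+\zeta)+\|\xi_i\|^2.\tag{4.8}$$

Since $h_i<60$, we have $\xi_i=O(1)$. As $\min_iy_i\le0\le\max_iy_i$, (4.8) gives $y_i=O(1/\gamma)$. We now use $\sum_iw_ie^{-y_i}=1$ and $y-1+e^{-y}\ge y^2/(2+|y|)$ to obtain

$$\sum_iw_iy_i^2=O\Big(\gamma^{-1}\sum_iw_iy_i\Big)=O(S/\gamma^2).\tag{4.9}$$

Let $d=|\mu-\mu^\circ|+\|\zeta\|+\kappa\sigma$. Then $a_i(w_i)-a_i(t_i)=O(d)$, so $\ln(w_i/t_i)=O(d/\gamma)$ by (4.5). Hence $\ln\sum_jt_j$ and $\|w-w^0\|_1$ are $O(d/\gamma)$, and

$$\sigma=O(d/\gamma),\qquad|\nu_i|\le\kappa|y_i|+O(\kappa d/\gamma).\tag{4.10}$$

Average (4.8) with the weights $w_i$, and use (4.9) and (4.10). This gives $d=O(\sqrt S)+O(\kappa d/\gamma)$, and hence $d=O(\sqrt S)$ for small $c_0$. Thus $\sum_iw_i\nu_i^2=O(\kappa^2S/\gamma^2)$. For small $c_0$ we also have $|\nu_i|\le\gamma$, so

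$$G\le\gamma\sum_iw_i\big(e^{\nu_i/\gamma}-1-\nu_i/\gamma\big)\le\gamma^{-1}\sum_iw_i\nu_i^2=O(c_0^2\gamma S)\le S.\qquad\square$$

## 5 Lower bounds

We use feasibility problems, that is, $\theta_i=0$ and $A_i=I$. Then $\lambda^*=0$, function values carry no information, and the answer to $(q_i,\beta_i)$ is the projection of $q_i$ onto $\mathcal X_i$. We only require a method to output points $u_i\in\mathcal X_i$ with small $\|\sum_iu_i-b\|$. By scaling, $R$ may be given any convenient value. Unused blocks have $\mathcal X_i=\{0\}$.

A vector is called *fresh* if it is a unit vector orthogonal to all queries made so far and to all vectors chosen earlier. Fresh vectors exist when $l$ is large enough.

### 5.1 Arbitrary deterministic methods

In the next construction, a useful vector is shared among an unknown number of blocks. A query at too small a scale is declared feasible. A query at too large a scale is answered by a point of a decoy disk. This forces a binary search over the scales.

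**Theorem 3** *Let $n,N\ge1$ be integers, let $m\ge(2^{n+5}N)^{2^{n+1}}$, and let $l$ be sufficiently large. For every deterministic method with $nN$ rounds, there is a feasibility problem satisfying (1.4) on which its output either violates some $u_i\in\mathcal X_i$ or has*

$$\Big\|\sum_iu_i-b\Big\|\ge\frac R{16N^{3/2}}.$$

*Proof* Let $\Lambda$ be the least power of two with $\Lambda\ge2^{n+4}N$, and put

$$\rho_j=\Lambda^{2^{n-j+1}-1}\quad(0\le j\le n),\qquad\text{so that}\qquad\rho_{j-1}=\Lambda\rho_j^2,\quad\rho_n=\Lambda.$$

We use $N$ groups of $m_0=2^n\rho_0/\Lambda$ blocks and one final block. This is possible because $Nm_0+1\le\rho_0\le m$. Let $b=f_1/2$ for a unit vector $f_1$, and let $R=2N$.

Divide the rounds into $N$ stages of length $n$. After receiving the queries of round $j$ of stage $t$, choose a fresh vector $e_{t,j}$. At the end of stage $t$, choose a fresh vector $f_{t+1}$. Take $f_{N+1}$ orthogonal to the outputs as well. Define

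$$v=\sum_{t=1}^{N+1}f_t-\frac1{\sqrt n}\sum_{t,j}e_{t,j}.$$

The final block is the line $\Re f_{N+1}$, so all its answers are zero. The sets of group $t$ will contain $0$ and lie in $\operatorname{span}\{f_t,e_{t,1},\dots,e_{t,n},f_{t+1}\}$. Their answers before stage $t$ are therefore zero. They are constructed during stage $t$, and afterwards they return true projections.

*The invariant.* Fix $t$, and put $E_j=\operatorname{span}\{f_t,e_{t,1},\dots,e_{t,j}\}$. The projection of $v$ onto $E_j$ has norm at most $\sqrt2$. In round $j$ we may replace each query to group $t$ by its projection onto $E_{j-1}$.

After round $j$ we maintain a number $s_j\in2^{\mathbb Z}$ with $s_j\rho_j\le1$, and exactly

$$m_j=2^{n-j}/(\Lambda s_j)$$

*live* blocks. This is a positive integer. Each live block has a compact convex set $C_i\subset E_j$ containing $0$, with two properties.

(a) Each answer $u$ given to a query $q$ in this stage lies in $C_i$. It satisfies $(q-u)^T(x-u)\le0$ whenever $x\in C_i$ or $\|x\|\le s_j\rho_j$.

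(b) $v^Tx\le2s_j$ for all $x\in C_i$.

Initially, $s_0=1/\rho_0$ and $C_i=\{0\}$.

*One round.* In round $j$, write $s=s_{j-1}$, $e=e_{t,j}$ and $\nu=3s\rho_j$. Consider the disk

$$Y=\{y+\sqrt{2n}\,\nu e\mid y\in E_{j-1},\ \|y\|\le\nu\}.$$

Its points satisfy $v^Tx\le0$ and $\|x\|\le\Lambda s\rho_j$. For a live block with query $q$, write the projection of $q$ onto $\operatorname{conv}(C_i\cup Y)$ as

$$u=(1-\alpha)x+\alpha(y+\sqrt{2n}\,\nu e),\qquad x\in C_i,\quad0\le\alpha\le1.$$

Then $q-u=d-\alpha\sqrt{2n}\,\nu e$ with $d\in E_{j-1}$. There are two types of blocks.

*Type I: $\|d\|\ge4n\alpha\nu$.* If $d=0$, then $q=u$. Otherwise, test the projection inequality at the point $\nu d/\|d\|+\sqrt{2n}\,\nu e$ of $Y$. In both cases,

$$(q-u)^Tu\ge\nu\|d\|-2n\alpha\nu^2\ge\tfrac\nu2\|d\|\ge\tfrac\nu3\|q-u\|=s\rho_j\|q-u\|.$$

For this type we propose the answer $u$, the new set $\operatorname{conv}(C_i\cup Y)$, and $s_j=s$.

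*Type II: $\|d\|<4n\alpha\nu$.* Here $q=(1-\alpha)x+\alpha y'$, where $y'=y+d/\alpha\in E_{j-1}$ and

$$\|y'\|\le(1+4n)\nu\le\Lambda s\rho_j.$$

For this type we propose the answer $q$, the new set $\operatorname{conv}(C_i\cup\{y'\})$, and $s_j=\Lambda s\rho_j$.

Either proposal satisfies (b), and satisfies (a) for the new answer. All added points have norm at most $s\rho_{j-1}$, and $s_j\rho_j\le s\rho_{j-1}$. Hence (a) also persists for the earlier answers.

In both cases $m_j\le m_{j-1}/2$. So we can choose a most frequent type, keep $m_j$ blocks of that type alive, and carry out their proposals. Every other live block is fixed as $\mathcal X_i=C_i$, with its old $C_i$. It returns true projections from this round on.

*The final problem.* At the end of the stage, give each live block the set

$$\mathcal X_i=\operatorname{conv}\big(C_i\cup\{\tfrac12\Lambda s_n(f_t-f_{t+1})\}\big).$$

By (a), all answers are consistent with these sets. Since $m_n\Lambda s_n=1$, the added points of group $t$ sum to $(f_t-f_{t+1})/2$. Together with $f_{N+1}/2$ in the final block, they form a solution with

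$$\sum_i\|u_i^*\|=N/\sqrt2+1/2\le R.$$

Now suppose that the output satisfies $u_i\in\mathcal X_i$. Its final block must be zero. The added points are orthogonal to $v$. So by (b), each group contributes at most

$$\sum_{j=0}^n2m_js_j<2^{n+2}/\Lambda\le1/(4N)$$

to $v^T\sum_iu_i$. Therefore $v^T(b-\sum_iu_i)\ge1/4$. Since $\|v\|=\sqrt{2N+1}\le2\sqrt N$, the residual is at least $1/(8\sqrt N)=R/(16N^{3/2})$. $\square$

**Corollary 1** *For $m\ge2$ and $0<\varepsilon\le1/32$, we have $\mathcal N(m,\varepsilon)=\Omega(\varepsilon^{-1}+\varepsilon^{-2/3}L)$.*

*Proof* The term $\varepsilon^{-1}$ follows from the standard two-block chain, which we recall. Given a method with $n$ rounds, take $b=f_1$, and choose a fresh $f_{j+1}$ after the queries of round $j$. Finally, choose a fresh $f_{n+2}$ orthogonal to the outputs. Let $\mathcal X_1$ and $\mathcal X_2$ be spanned by the odd- and even-numbered members of

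$$f_1-f_2,\ \dots,\ f_{n+1}-f_{n+2},\ f_{n+2}.$$

The answers in round $j$ involve only the first $j$ members, so the construction is consistent. All members sum to $b$, and (1.4) holds with $R=2\sqrt{n+3}$. An output in $\mathcal X_1\times\mathcal X_2$ cannot use the last two members. Its sum is thus orthogonal to $f_1+\dots+f_{n+1}$, and its residual is at least $1/\sqrt{n+1}\ge R/(2n+4)$.

For the second term, put $N=\lfloor(32\varepsilon)^{-2/3}\rfloor$ and $n=\lfloor\frac14\log_2\log_2m\rfloor$. If $m$ exceeds an absolute constant and $\log_2N\le\sqrt{\log_2m}$, Theorem 3 gives $\mathcal N(m,\varepsilon)>nN$. Otherwise $L=O(1+\log\log(1/\varepsilon))$, and the first term dominates. $\square$

Theorem 2 and Corollary 1 prove (1.5).

### 5.2 Methods with prescribed coefficients

A method has *prescribed coefficients* if each query is a linear combination of $b$ and earlier answers, and each output $u_i$ is a linear combination of the answers of block $i$. The scalar coefficients and the penalties are fixed in advance. They may depend on $m,\varepsilon,R,D$, the block and the round. The scheme of [18], started at zero and returning a predictor or an average of predictors, is of this kind.

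**Proposition 1** *Let $0<\varepsilon\le1/32$ and $l\ge m\ge2$. A method with prescribed coefficients needs $\Omega(\sqrt m/\varepsilon)$ rounds to achieve $\|\sum_iu_i-b\|\le\varepsilon R$ on all feasibility problems satisfying (1.4).*

*Proof* Let $B=\lfloor(6\varepsilon)^{-2}\rfloor$. For bits $y_{ij}\in\{0,1\}$, $i<m$, $j\le B$, put $s_i=B^{-1}\sum_jy_{ij}$. With orthonormal $e_0,\dots,e_{m-1}$, take

$$b=e_0,\qquad\mathcal X_i=\Re\big(\sqrt{s_i}\,e_0+\sqrt{1-s_i}\,e_i\big)\quad(i<m),\qquad\mathcal X_m=\operatorname{span}\{e_1,\dots,e_{m-1}\}.$$

If some bit is $1$, a solution using two blocks satisfies (1.4) with $R=2\sqrt B$. Then $\varepsilon R\le1/3$.

By induction, every answer in round $n$ has the form

$$\pi_0(s)e_0+\sum_{i<m}\sqrt{s_i(1-s_i)}\,\pi_i(s)e_i,$$

with polynomials of degrees $\deg\pi_0\le n$ and $\deg\pi_i\le n-1$. Hence $e_0^T\sum_iu_i$ is a polynomial of degree at most $n$ in the bits. It vanishes when all bits are zero, and must be within $1/3$ of $1$ otherwise.

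By [16], a real polynomial within $1/3$ of the OR function on $\{0,1\}^d$ has degree $\Omega(\sqrt d)$. Here $d=(m-1)B$, which proves the claim. $\square$

## 6 Conclusions

Under (1.4), no adjustment of prescribed regularization factors or correction coefficients removes the factor $\sqrt m$ from the complexity of parallel splitting. Choosing the regularization from the subproblem solutions gives a last-iterate rate of $O((\log\log m)^3/k)$ after $k$ rounds, even for monotone blocks. At any fixed accuracy $\varepsilon\le1/32$, the optimal deterministic round complexity is $\Theta(\log\log m)$.

The bounds in (1.5) match in each parameter when the other is fixed, but they leave a gap in the joint dependence. The lower bounds do not cover randomized methods. The weight search also solves explicit convex programs between rounds. We have not counted that work, and we make no claim about practical running time.
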